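# Smooth Invertible Maps of a Ball in Dimension at Least Four Have Bounded Autoregressive Depth and Logarithmic Residual Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The ladder decomposition expresses a smooth invertible map of a Euclidean ball through one linear map and a sequence of near-identity layers. Its depth is proportional to $\kappa=M_1M_2R$, where $R$ is the radius of the ball, $M_1$ is the Lipschitz constant of the inverse, and $M_2$ is that of the Jacobian. This paper shows that in dimension $m\ge4$ the dependence on $\kappa$ can be made logarithmic. At most $p(m)\varepsilon^{-1}\log(2+\kappa)$ layers with $\varepsilon$-Lipschitz residuals, followed by the linear map, represent the map exactly. Here $p$ is a fixed polynomial and $0<\varepsilon\le1/2$. For fixed $m$ and $\kappa\ge1$, this order is optimal.

The bound comes from a structural theorem. Every orientation-preserving $C^r$ embedding of a closed $m$-ball in $\mathbb R^m$, with $m\ge4$ and $r\ge1$, is a composition of $O(m^5)$ diffeomorphisms that each change a single coordinate. The number of factors does not depend on the map, and no auxiliary coordinates are used. The layers are arbitrary functions of the stated form, so the results concern depth and not width. Both theorems fail in the plane, and dimension three is left open.

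**Keywords:** ladder decomposition, residual network, autoregressive flow, depth, diffeomorphism group, bounded generation

## 1. Introduction

This paper asks how many simple invertible layers are needed to represent a smooth invertible map exactly. In dimension four and above, the answer is far smaller than the number of levels in the known hierarchical decompositions.

### 1.1 Background

Invertible learning models are built from layers that are invertible by construction. A *residual* layer has the form $x\mapsto x+\psi(x)$, where $\psi$ is a contraction (Behrmann et al., 2019). An *autoregressive* layer transforms each coordinate by an increasing function that may depend on the preceding coordinates in some order (Papamakarios et al., 2021). A single layer of either kind cannot represent a general invertible map, however wide the network inside it is. Some depth is therefore necessary even when width is free.

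Bartlett et al. (2018) decomposed smooth bi-Lipschitz maps into near-identity layers, and Asadi (2024) sharpened their estimate and based a hierarchical learning model on it. Let $T$ be an invertible map from the ball $B_R\subset\mathbb R^m$ into $\mathbb R^m$ with $T(0)=0$. Suppose that $T^{-1}$ is $M_1$-Lipschitz and that the Jacobian $DT$ is $M_2$-Lipschitz, and put
$$\kappa:=M_1M_2R.$$
The dilations $T_{[\gamma]}(x):=T(\gamma x)/\gamma$ join the linear map $T_{[0]}:=DT(0)$ to $T$. Cutting this path into $d$ equal steps gives the *ladder decomposition* (Asadi, 2024, Theorem 25):
$$T=T_d\circ\cdots\circ T_1\circ T_{[0]},\qquad \|T_k-\mathrm{id}\|_{\mathrm{Lip}}\le\kappa/d. \tag{1}$$
Thus $\lceil\kappa/\varepsilon\rceil$ layers with $\varepsilon$-Lipschitz residuals suffice. For small $\varepsilon$, each of them splits into $m$ autoregressive layers.

The ladder follows a deformation of $T$ one small step at a time, and a complicated map needs many steps. In the plane, a map that twists many times does require many layers of either kind. The question is whether depth must reflect the complexity of the target in this way in higher dimensions.

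### 1.2 Overview of the Contributions

Call a homeomorphism of $\mathbb R^m$ *primitive* if it changes only one coordinate and is increasing in that coordinate. This is the simplest autoregressive layer.

**Bounded autoregressive depth.** Let $m\ge4$ and $1\le r\le\infty$. Theorem 14 states that every orientation-preserving $C^r$ embedding of a neighborhood of a closed ball agrees, on that ball, with a composition of $O(m^5)$ primitive $C^r$ diffeomorphisms. The implied constant is absolute. Hence an autoregressive flow whose depth depends only on $m$, with a free choice of coordinate orders and unrestricted layer functions, represents all such maps exactly.

**Logarithmic residual depth.** Let $m\ge4$ and $0<\varepsilon\le1/2$. Under the hypotheses of (1), Theorem 15 gives
$$T=T_{[0]}\circ g_d\circ\cdots\circ g_1,\qquad \|g_k-\mathrm{id}\|_{\mathrm{Lip}}\le\varepsilon,\qquad d\le\frac{p(m)\log(2+\kappa)}{\varepsilon},$$
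for a fixed polynomial $p$. This improves the dependence on $\kappa$ in (1) exponentially, at the price of a polynomial factor in the dimension. The linear factor now comes last; Remark 16 explains how to move or remove it. Proposition 17 shows that $\varepsilon^{-1}\log(1+\kappa)$ layers can be necessary, and that neither theorem holds for $m=2$.

**Consequences.** Let $m\ge4$. The $n$th iterate of an orientation-preserving $C^2$ diffeomorphism of the closed ball can be represented by $o(n)$ residual layers exactly when the bi-Lipschitz constants of the iterates grow subexponentially (Corollary 18). Also, the identity component of the group of compactly supported smooth diffeomorphisms of $\mathbb R^m$ is boundedly generated by its primitive elements (Corollary 19).

**The idea of the proof.** Up to a scalar factor, the product of the rungs of a ladder is the conjugate $T\circ\phi\circ T^{-1}$ of a scaling $\phi$. The ladder divides $\phi$ into many short motions of the whole ball. We divide it instead into $m^2$ long motions, each confined to a bundle of disjoint narrow tubes.

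The conjugate of such a motion depends only on the restriction of $T$ to its tubes. Tubes are essentially one-dimensional, and for $m\ge4$ there is room to unknot and untwist all of them simultaneously. So on each bundle, $T$ agrees with a short composition of primitive maps, which can replace $T$ in the conjugate. All the factors have distortion polynomial in $\kappa$, and a primitive map of distortion $L$ needs only $O(\varepsilon^{-1}\log L)$ residual layers.

### 1.3 Related Work

The closest results are those of Bartlett et al. (2018) and Asadi (2024); the linear case is due to Hardt and Ma (2017). To our knowledge, (1) is the best previous bound for exact representation of this class of maps. Fletcher and Markovic (2012) factor $C^1$ diffeomorphisms of the sphere into maps of small distortion, without a quantitative bound. David et al. (2024) obtain quantitative factorizations of bi-Lipschitz maps outside a set of small measure. Zhang et al. (2020) represent homeomorphisms after padding the input with $m$ zeros, and Cheng et al. (2026) study rates of approximation by flows. Our representations hold on the entire ball and in the original dimension.

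Local factorization into primitive maps is classical (Rudin, 1976, Theorem 10.7), and Haller and Teichmann (2003) use fiber-preserving factorizations near the identity. Teshima et al. (2020) factor diffeomorphisms on compact sets into single-coordinate maps, with a number of factors that depends on the target. Bounds independent of the target are known in other settings: for linear coupling layers (Koehler et al., 2021), for null-homotopic matrix-valued functions (Vaserstein, 1988), and for permutations of a finite product set (Burckel, 1996; Gadouleau and Riis, 2015). Theorem 14 is a nonlinear, smooth counterpart of these results.

Several ingredients are borrowed. We use generic projections as in Whitney (1936), the exchange of two embeddings by shears as in Klee (1955), and shifted families of cubes as in Kolmogorov (1957). Compressing supports toward low-dimensional sets is central to the work of Burago et al. (2008) and Tsuboi (2008) on conjugation-invariant norms. Conjugation is free for those norms, whereas here its cost is the main quantity to be bounded. The planar obstruction is the familiar winding argument for spirals; compare Freedman and He (1988).

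### 1.4 Organization of This Paper

Section 2 collects definitions and elementary lemmas. Section 3 matches a given map on very thin tubes. Section 4 passes from thin tubes to the whole ball. Section 5 proves the two main theorems and the lower bounds. Section 6 gives two applications, and Section 7 concludes.

## 2. Preliminaries and Notation

We write $B_R$ for the open ball of radius $R$ about the origin of $\mathbb R^m$, and $e_1,\dots,e_m$ for the standard basis. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. A map is *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz, and *$M$-smooth* if its Jacobian is $M$-Lipschitz. In statements and proofs, *smooth* without a constant means $C^\infty$. The notation $O(\cdot)$ hides only absolute constants. A homeomorphism is *supported* in $U$ if it is the identity outside $U$; it then maps $U$ onto itself.

**Definition 1 (Layers)** *An $\varepsilon$-layer, for $0<\varepsilon\le1/2$, is a map $g:\mathbb R^m\to\mathbb R^m$ with $\|g-\mathrm{id}\|_{\mathrm{Lip}}\le\varepsilon$. A primitive map in direction $e_i$ is a homeomorphism of $\mathbb R^m$ of the form $x\mapsto x+h(x)e_i$ that is increasing on every line parallel to $e_i$.*

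The primitive maps in a given direction form a group. The next two lemmas convert each kind of layer into the other.

**Lemma 2** *A $\frac12$-layer $g$ is a composition of $m$ primitive maps, each $3$-bi-Lipschitz. If $g$ is $C^r$ with $r\ge1$, they are $C^r$ diffeomorphisms.*

**Proof** Write $g=\mathrm{id}+\psi$ and $G_j:=\mathrm{id}+\sum_{i\le j}\psi_ie_i$. By the contraction principle, each $G_j$ is a homeomorphism that multiplies distances by factors in $[1/2,3/2]$. It is a $C^r$ diffeomorphism if $g$ is $C^r$. The map $G_j\circ G_{j-1}^{-1}$ changes only the $j$th coordinate. It is increasing in that coordinate, because the homeomorphisms $(G_{j-1}+t\psi_je_j)\circ G_{j-1}^{-1}$, $0\le t\le1$, join it to the identity. These $m$ maps compose to $g$. ■

**Lemma 3** *An $L$-bi-Lipschitz primitive map, where $L\ge2$, is a composition of $O(\varepsilon^{-1}\log L)$ $\varepsilon$-layers.*

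**Proof** Write the map as $(s,y)\mapsto(h(s,y),y)$ with $s\in\mathbb R$. The linear map $(s,y)\mapsto(s,L^2y)$ and its inverse are compositions of $O(\varepsilon^{-1}\log L)$ $\varepsilon$-layers. After conjugating by it, we may assume that $h$ is $L^{-1}$-Lipschitz in $y$ and has difference quotients in $s$ between $1/L$ and $L$.

Put $h_t:=(1-t)s+th$ and $g_t:=(h_t,y)$. Fix two points, and let $[u]$ denote the difference of the values of a function $u$ at them. Then $[h]=a[s]+b$, where $1/L\le a\le L$ and $|b|\le|[y]|/L$. With $a_t:=1-t+ta\ge1/L$, we have $[h_t]=a_t[s]+tb$, and hence
$$[h-s]=\frac{a-1}{a_t}[h_t]+\frac b{a_t}.$$
Let $\omega(t):=\min\{t,1-t\}+1/L\le1$. Considering $a>1$ and $a<1$ separately gives $|a-1|/a_t\le1/\omega(t)$. Therefore
$$\|g_{t'}\circ g_t^{-1}-\mathrm{id}\|_{\mathrm{Lip}}\le2|t'-t|/\omega(t).$$
Steps of size $\varepsilon\omega(t)/2$ lead from $t=0$ to $t=1$ in $O(\varepsilon^{-1}\log L)$ steps. ■

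We will keep track of the number of factors and of their distortion. Fix a parameter $\Lambda\ge2$. The letter $p$ denotes a polynomial in $m$ that may change from line to line. Polynomials in conclusions depend only on those in hypotheses.

**Definition 4 (Control and Cost)** *A quantity is controlled if it is at most $\Lambda^p$. A number in $(0,1]$ is a controlled radius if its reciprocal is controlled. A smooth function is controlled if its values and its derivatives of each order are controlled, where $p$ may depend on the order. A smooth diffeomorphism of $\mathbb R^m$ is controlled if its Jacobian and that of its inverse are controlled functions. It has cost $n$ if it is a composition of at most $n$ controlled primitive diffeomorphisms.*

We use two standard facts. First, by the product and chain rules, sums, products and compositions of polynomially many uniformly controlled functions are controlled. Second, by Grönwall's inequality, the time-$t$ map of a controlled vector field $X$ is controlled if
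$$t\,(1+\|X\|_{\mathrm{Lip}})\le p\log\Lambda. \tag{2}$$
This map is primitive if $X$ is everywhere parallel to one coordinate axis.

The numbers of factors below never depend on $\Lambda$ or on the polynomials. A reader interested only in Theorem 14 may read "controlled" as "bounded."

**Lemma 5 (Shifted Cubes)** *Let $n\in\{m-1,m\}$, let $\ell$ be a controlled radius, and put $\theta:=1/(8(m+1))$. For $c=0,\dots,n$, let*
$$\mathcal Z_c:=\ell\Big(\mathbb Z^n+\tfrac c{n+1}(1,\dots,1)\Big).$$
*Let $\mathsf C(v,k)$ be the closed coordinate cube with center $v$ and half-side $(\frac12-k\theta)\ell$. There is a controlled partition of unity $\chi_0,\dots,\chi_n$ on $\mathbb R^n$ such that $\chi_c$ vanishes outside $\bigcup_{v\in\mathcal Z_c}\mathsf C(v,3)$.*

**Proof** For $x\in\mathbb R^n$, each number $x_i/\ell$ is at distance less than $4\theta$ from $\frac12+\frac c{n+1}+\mathbb Z$ for at most one $c$. There are $n$ coordinates and $n+1$ values of $c$, so the cubes $\mathsf C(v,4)$, over all $c$ and $v\in\mathcal Z_c$, cover $\mathbb R^n$. For each $c$, take a product of periodic one-dimensional cutoffs that equals $1$ on its cubes $\mathsf C(v,4)$ and vanishes outside its cubes $\mathsf C(v,3)$. Divide these functions by their sum, which is at least $1$. ■

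Put $\rho:=1/\Lambda$ and $B^{(j)}:=B_{1+j\rho}$. We fix two cutoffs with values in $[0,1]$. The first is a controlled function $\zeta$ that equals $1$ on $B^{(3)}$ and has compact support in $B^{(4)}$. The second is a smooth function $\xi$ on $[0,\infty)$ that equals $1$ on $[0,1/4]$, vanishes on $[1,\infty)$, and satisfies $|\xi'|\le2$.

**Definition 6 (Admissible Maps)** *A map $F:B^{(9)}\to\mathbb R^m$ is admissible if it is smooth, controlled and $\Lambda$-bi-Lipschitz, and $\det DF>0$. If a diffeomorphism $\phi$ is supported in a compact subset of $B^{(9)}$, then $\phi^F$ denotes $F\circ\phi\circ F^{-1}$, extended by the identity to $\mathbb R^m$.*

The operation $\phi\mapsto\phi^F$ respects composition. If $\phi$ is supported in a compact set $U$, and a homeomorphism $W$ of $\mathbb R^m$ agrees with $F$ on $U$, then
$$\phi^F=W\circ\phi\circ W^{-1}. \tag{3}$$
Indeed, the two sides agree on $F(U)$ and are the identity elsewhere.

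Throughout Sections 3 and 4, we assume that $m\ge4$ and that $F$ is admissible.

## 3. Matching a Map on Thin Tubes

In this section we construct a map of cost $O(m^2)$ that agrees with $F$ near a family of parallel lines. Subsection 3.1 treats the Jacobian along the lines, and Subsection 3.2 treats their position. Both use the assumption $m\ge4$.

### 3.1 Prescribing Jacobians

**Lemma 7**

*(a) Let $M$ be an $m\times m$ matrix with $\det M>0$ such that $M$ and $M^{-1}$ are controlled. Then*
$$M=E_1\cdots E_n\,\Delta\,E_0\,\Delta',\qquad n=32, \tag{4}$$
*where $\|E_j-I\|\le1/10$, and $\Delta,\Delta'$ are positive diagonal matrices that are controlled together with their inverses.*

*(b) Let $M(s)$, $s\in\mathbb R$, be a controlled path of such matrices. Suppose that $M(s)e_1=e_1$ and that $M'$ vanishes outside an interval of length $12$. Then (4) holds with $n=64(m-2)$, and all the factors are controlled paths that fix $e_1$.*

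**Proof** The Gram–Schmidt process gives $M=Q\Delta_0N$, with $Q\in SO(m)$, $\Delta_0$ positive diagonal, and $N$ unit upper triangular. The formulas in terms of Gram determinants show that these factors and their inverses are controlled. In case (b) they fix $e_1$.

Put $\Delta':=\mathrm{diag}(1,\mu,\dots,\mu^{m-1})$. The entries of $E_0:=\Delta'N\Delta'^{-1}$ are $\mu^{i-j}N_{ij}$, so $\|E_0-I\|\le1/10$ for a large controlled constant $\mu$. With $\Delta:=\Delta_0\Delta'^{-1}$, we have $M=Q\Delta E_0\Delta'$.

If $X$ is skew-symmetric and $\|X\|\le\pi$, then $\|e^{X/32}-I\|\le1/10$. A single rotation has the form $e^X$, which proves (a). For (b), it remains to write the path $Q$ as a product of $2(m-2)$ such exponentials, with controlled paths $X$ acting on $e_1^\perp$. Identify $e_1^\perp$ with $\mathbb R^{m-1}$, and let $b_1,\dots,b_{m-1}$ be its standard basis.

We start from $Q_{m-1}:=Q$ and reduce the dimension. Suppose that $Q_k$ is a path in $SO(k)$, where $k\ge3$, and put $L_k:=\max\{1,\sup\|Q_k'\|\}$. The curve $u(s):=Q_k(s)b_k$ in $S^{k-1}$ has length at most $12L_k$. The $\eta$-neighborhood of this curve and its antipode is covered by $O(L_k/\eta)$ caps, each of normalized measure at most $(C\eta)^{k-1}$ with $C$ absolute. Hence there is a unit vector $v$ such that
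$$|u(s)\pm v|\ge\eta_k:=c_0L_k^{-1/(k-2)}\quad\text{for all }s,$$
where $c_0>0$ is absolute.

Write $u=v\cos\alpha+w\sin\alpha$, with $0<\alpha<\pi$ and $w$ a unit vector orthogonal to $v$. Then $X:=\alpha(wv^\top-vw^\top)$ satisfies $e^Xv=u$ and $\|X'\|=O(L_k/\eta_k)$. Choose a constant skew-symmetric $Y$ with $\|Y\|\le\pi$ and $e^Yb_k=v$. The path $Q_{k-1}:=e^{-Y}e^{-X}Q_k$ fixes $b_k$, so it lies in $SO(k-1)$.

We have $L_{k-1}=O(L_k/\eta_k)$, that is,
$$(k-2)\log L_{k-1}\le(k-1)\log L_k+O(k).$$
Summing gives $\log L_k\le m\log L_{m-1}+O(m^2)$ for every $k$. Thus the $\eta_k$ are uniformly controlled radii. Each step therefore applies a controlled function to $Q_k$, and all the resulting paths are controlled.

After $m-3$ steps we reach a path $Q_2$ of planar rotations, through a smooth angle $\beta(s)$ that may be large. This rotation is the product of two half-turns of the space spanned by $b_1,b_2,b_3$. Their axes are $b_1\cos(\beta/2)+b_2\sin(\beta/2)$ and $b_1$. Each half-turn is the exponential of a controlled skew-symmetric path of norm $\pi$. The total number of exponentials is $2(m-3)+2$. ■

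**Lemma 8** *Let $K$ be a finite set of points, or a finite union of lines parallel to $e_1$, whose components are separated by a controlled radius. Let $M$ be a matrix function on $K$ that satisfies, uniformly over the components, the hypotheses of Lemma 7(a) or 7(b), respectively. Then there is a diffeomorphism $H$ that fixes $K$ pointwise and has $DH=M$ on $K$.*

*For points, $H$ has cost $O(m)$ and is affine on a ball of controlled radius about each point. For lines, $H$ has cost $O(m^2)$.*

**Proof** By the chain rule, it suffices to realize each factor in (4), on all components at once, by a map that fixes $K$. For $x$ near $K$, let $\bar x$ be the nearest point of $K$ and put $z:=x-\bar x$. Let $r$ be a controlled radius smaller than half the separation. All the maps below are the identity where $|z|\ge r$.

For a factor $E_j$, use
$$g(x):=x+\xi(|z|/r)\,(E_j(\bar x)-I)z.$$
Then $\|Dg-I\|\le3/10+\Lambda^pr\le1/2$ if $r$ is small enough, so $g$ has cost $m$ by Lemma 2. On $K$ we have $Dg=E_j$; for lines, this uses $E_je_1=e_1$.

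For a diagonal factor with entries $e^{a_i}$, compose the time-one maps of the fields
$$\xi(|z|/r)\,a_i(\bar x)\,z_i\,e_i,\qquad i=1,\dots,m.$$
Since $|a_i|\le p\log\Lambda$, these fields satisfy (2) for small $r$. The composition has cost $m$ and the required Jacobian on $K$.

When $K$ is finite, each of these maps is affine on a ball of controlled radius about each point, and so is their composition. ■

### 3.2 Matching Along Lines

Let $\delta$ be a controlled radius. Let $\mathcal L$ be the union of the lines $\mathbb R\times\{v\}$, where $v$ ranges over a translate of $\delta\mathbb Z^{m-1}$.

**Lemma 9** *There is a diffeomorphism $W_1$ of cost $3m$ that agrees with $F$ on $\mathcal L\cap B^{(6)}$.*

**Proof** We replace the coordinates of $x$ by those of $F(x)$, one at a time. After generic linear changes of coordinates, the other $m-1$ coordinates will always determine the point of $\mathcal L$.

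Let $A:=I+Z$ and $A':=I+Z'$, where the entries of $Z$ and $Z'$ are independent and uniform on $[-\frac1{2m},\frac1{2m}]$. Both matrices are $\frac12$-layers. For $0\le j\le m$, put
$$Y_j(x):=\big((A'F(x))_1,\dots,(A'F(x))_j,\,(Ax)_{j+1},\dots,(Ax)_m\big).$$
Deleting the $j$th coordinate from $Y_{j-1}$ or from $Y_j$ gives the same map $\Gamma_j$ into $\mathbb R^{m-1}$. We claim that, for some choice of $A,A'$ and some controlled radius $\eta$,
$$|\Gamma_j(x)-\Gamma_j(x')|\ge\eta|x-x'|\qquad\text{for all }1\le j\le m\text{ and }x,x'\in\mathcal L\cap B^{(7)}. \tag{5}$$

Consider the set of normalized secants
$$\Sigma:=\left\{\left(\frac{x-x'}{|x-x'|},\frac{F(x)-F(x')}{|x-x'|}\right):x\ne x'\in\mathcal L\cap B^{(7)}\right\}.$$
The number of lines that meet $B^{(7)}$ is controlled. For two distinct lines, the displayed pair is a function of two real parameters with a controlled Lipschitz constant, since $|x-x'|\ge\delta$. For a single line, the pair equals
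$$\pm\Big(e_1,\int_0^1\partial_1F\big(x'+t(x-x')\big)\,dt\Big),$$
and the same holds for each sign. Thus $\Sigma$ has an $\eta$-net of at most $\Lambda^p\eta^{-2}$ points.

Fix $(u,u')$ in this net. Both vectors have norm at least $1/\Lambda$. Hence the variables $(Au)_i$ and $(A'u')_i$ are independent, with densities at most $m^{3/2}\Lambda$. The probability that the $m-1$ of them that occur in $\Gamma_j$ all have absolute value at most $3\eta$ is at most $(6m^{3/2}\Lambda\eta)^{m-1}$. The union bound over the net and over $j$ is $\Lambda^p\eta^{m-3}$. Since $m\ge4$, this is less than $1$ for a controlled radius $\eta$. As $\|A\|,\|A'\|\le3/2$, passing from the net to $\Sigma$ proves (5).

Next, fix $j$ and put $f(x):=(A'F(x))_j-(Ax)_j$. We construct a controlled function $h_j$ on $\mathbb R^{m-1}$ such that $h_j\circ\Gamma_j=f$ on $\mathcal L\cap B^{(6)}$.

Let $a\in\mathcal L\cap B^{(6)}$. By (5), $|\partial_1\Gamma_j(a)|\ge\eta$; let $w$ be the unit vector in this direction. The function
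$$t\mapsto\langle w,\Gamma_j(a+te_1)\rangle$$
has derivative at least $\eta/2$ for $|t|\le r_1$, where $r_1<\min\{\delta,\rho\}$ is a controlled radius. Let $\tau$ be its inverse. Then
$$h_{j,a}(y):=f\big(a+\tau(\langle w,y\rangle)e_1\big)$$
is a controlled function on the ball of radius $\eta r_1/2$ about $\Gamma_j(a)$. If $x\in\mathcal L\cap B^{(6)}$ and $\Gamma_j(x)$ lies in this ball, then $|x-a|\le r_1/2$ by (5). So $x$ is on the line through $a$, and $h_{j,a}(\Gamma_j(x))=f(x)$.

Take a controlled product partition of unity on $\mathbb R^{m-1}$ whose supports have diameter less than $\eta r_1/2$ and overlap at most $2^{m-1}$ times. Multiply each member whose support contains some $\Gamma_j(a)$ by one corresponding function $h_{j,a}$, discard the others, and add. This gives $h_j$.

Let $S_j$ be the primitive map that adds to the $j$th coordinate the value of $h_j$ at the other coordinates. Then $S_j\circ Y_{j-1}=Y_j$ on $\mathcal L\cap B^{(6)}$. We take $W_1:=A'^{-1}\circ S_m\circ\cdots\circ S_1\circ A$ and apply Lemma 2 to $A$ and $A'$. ■

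**Proposition 10 (Thin Tubes)** *There are a controlled radius $r\le\delta$ and a diffeomorphism $W$ of cost $O(m^2)$ such that $W=F$ on $\{x\in B^{(3)}:\operatorname{dist}(x,\mathcal L)\le r\}$.*

**Proof** The map $G:=W_1^{-1}\circ F$ fixes $\mathcal L\cap B^{(6)}$ pointwise. On that set, $DG\,e_1=e_1$ and $\det DG>0$.

Let $K$ be the union of the lines of $\mathcal L$ that meet $B^{(5)}$. On such a line $\mathbb R\times\{v\}$, the chord of $B^{(6)}$ extends at least $\rho$ beyond each end of the chord of $B^{(5)}$. Choose a controlled function $\beta$ that is the identity on the shorter chord, takes values in the longer chord, and has zero derivative outside the longer chord. Put $M(s,v):=DG(\beta(s),v)$, and let $H$ be given by Lemma 8.

The map $G_1:=H^{-1}\circ G$ agrees with the identity to first order on $\mathcal L\cap B^{(5)}$. Suppose that $4r\le\min\{\rho,\delta/3\}$. At points of $B^{(4)}$ within $4r$ of $\mathcal L$, Taylor's theorem gives
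$$|G_1(x)-x|\le\Lambda^pr^2,\qquad\|DG_1(x)-I\|\le\Lambda^pr.$$
Therefore
$$N(x):=x+\zeta(x)\,\xi\!\left(\frac{\operatorname{dist}(x,\mathcal L)}{4r}\right)(G_1(x)-x)$$
is a controlled $\frac12$-layer for a sufficiently small controlled radius $r$. It agrees with $G_1$ on the stated set. We take $W:=W_1\circ H\circ N$. ■

## 4. From Thin Tubes to the Whole Ball

The radius $r$ in Proposition 10 may be much smaller than the spacing $\delta$, so boundedly many such bundles need not cover the ball. We will compress thick tubes into thin ones. The same compression must then be carried out in the image of $F$, and the next lemma bounds its cost. The order of the choices matters: $\delta$ is fixed before the duration $t$ of the compression.

**Lemma 11** *There is a controlled radius $\delta\le\rho/m$ with the following property. Let $a\in\mathbb R$, $1\le i\le m$, and $0\le t\le p\log\Lambda$ for any polynomial $p$. Let $P$ be the time-$t$ map of*
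$$X(x):=-\zeta(x)\,\frac\delta{2\pi}\sin\!\left(\frac{2\pi(x_i-a)}\delta\right)e_i. \tag{6}$$
*Then $P$ is a controlled primitive diffeomorphism, and $P^F$ has cost $O(m^2)$.*

**Proof** Apply Lemma 5 in the target space, with $n=m$ and a controlled radius $\ell<\rho/(\Lambda\sqrt m)$ to be chosen below. Let $K_c$ be the finite set of $q\in\mathcal Z_c$ for which $\mathsf C(q,3)$ meets $F(B^{(4)})$. The image under $F$ of the ball of radius $\rho$ about $x\in B^{(4)}$ contains the ball of radius $\rho/\Lambda$ about $F(x)$. Hence $\mathsf C(q,0)\subset F(B^{(5)})$ for $q\in K_c$.

*Step 1: undoing $F$ on separated cubes.* For each $c$, we construct a controlled radius $\lambda$ and a diffeomorphism $V$ of cost $O(m)$ such that
$$V(y)=q+\lambda\big(F^{-1}(y)-F^{-1}(q)\big)\qquad\text{for }q\in K_c,\ y\in\mathsf C(q,2). \tag{7}$$

Put $A_q:=D(F^{-1})(q)$ and $N_q(y):=q+A_q^{-1}(F^{-1}(y)-F^{-1}(q))$. On $\mathsf C(q,0)$, we have $|N_q(y)-y|\le\Lambda^p\ell^2$ and $\|DN_q-I\|\le\Lambda^p\ell$. Multiply $N_q-\mathrm{id}$ by a cutoff that equals $1$ on $\mathsf C(q,2)$ and vanishes outside $\mathsf C(q,1)$. Add these functions, over $q\in K_c$, to the identity. For a small controlled radius $\ell$, the result is a $\frac12$-layer $V_0$. It maps each $\mathsf C(q,1)$ onto itself and equals $N_q$ on $\mathsf C(q,2)$. We now fix $\ell$.

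By Lemma 8, there is a map $V_2$ of cost $O(m)$ that equals $y\mapsto q+A_q(y-q)$ within a controlled radius $r_0$ of each $q\in K_c$. Choose a controlled radius $\lambda\le1/2$ with $\lambda\ell\sqrt m\le r_0$. Let $V_1$ be a map of cost $m$ that equals $y\mapsto q+\lambda(y-q)$ on each $\mathsf C(q,1)$. It is obtained by applying an increasing function of one variable to each coordinate, with the gaps between the cubes expanding to compensate. Then $V:=V_2\circ V_1\circ V_0$ satisfies (7).

*Step 2: splitting $P$ among the cubes.* Put $\sigma_{-1}:=0$ and $\sigma_c:=(\chi_0+\cdots+\chi_c)\circ F$. Choose a controlled radius $\delta\le\rho/m$ such that $\Lambda\delta<\theta\ell$ and all the fields $\sigma_cX$, extended by zero, are $2$-Lipschitz. This choice does not depend on $a$, $i$ or $t$.

By (2), the time-$t$ map $\Phi_c$ of $\sigma_cX$ is a controlled primitive diffeomorphism in direction $e_i$. So is $\Psi_c:=\Phi_c\circ\Phi_{c-1}^{-1}$, and
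$$P=\Phi_m=\Psi_m\circ\cdots\circ\Psi_0.$$

The zeros of the sine in (6) cut each line parallel to $e_i$ into intervals of length $\delta/2$. These intervals are invariant under all the $\Phi_c$. If $\Psi_c$ is not the identity on such an interval $J$, then $J$ contains a point $x\in B^{(4)}$ with $\chi_c(F(x))\ne0$. Since $\Lambda\delta<\theta\ell$, it follows that $F(J)\subset\mathsf C(q,2)$ for some $q\in K_c$. Thus $\Psi_c^F$ is supported in the union of these cubes and maps each of them onto itself.

Consider $V\circ\Psi_c^F\circ V^{-1}$. By (7), on $V(\mathsf C(q,2))$ it is the conjugate of $\Psi_c$ by a scaling and a translation. Outside these sets it is the identity. It is therefore a compactly supported controlled diffeomorphism that changes only the $i$th coordinate, so it is primitive. Hence $\Psi_c^F$ has cost $O(m)$. Composing over the $m+1$ values of $c$ proves the lemma. ■

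We can now bound the cost of conjugating a primitive map, however far it moves points.

**Proposition 12 (Conjugation)** *If $\phi$ is a controlled primitive diffeomorphism supported in $B^{(2)}$, then $\phi^F$ has cost $O(m^4)$.*

**Proof** After conjugating $\phi$ and $F$ by a permutation of the coordinates, we may write $\phi(s,y)=(s+h(s,y),y)$ with $y\in\mathbb R^{m-1}$. Take $\delta$ from Lemma 11, and apply Lemma 5 with $n=m-1$ and $\ell=\delta$. Put $\Phi_{-1}:=\mathrm{id}$ and
$$\Phi_c(s,y):=\big(s+(\chi_0+\cdots+\chi_c)(y)\,h(s,y),\;y\big).$$
The slope of $\Phi_c$ in $s$ is a convex combination of $1$ and the slope of $\phi$. So $\Phi_c$ is a controlled primitive diffeomorphism, and so is $\phi_c:=\Phi_c\circ\Phi_{c-1}^{-1}$. We have $\phi=\phi_{m-1}\circ\cdots\circ\phi_0$, and $\phi_c$ is supported in the bundle of thick tubes
$$U_c:=\overline{B^{(2)}}\cap\Big(\mathbb R\times\bigcup_{v\in\mathcal Z_c}\mathsf C(v,3)\Big).$$

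Fix $c$, and apply Proposition 10 to $\mathcal L:=\mathbb R\times\mathcal Z_c$ to obtain $W$ and $r$. For $i=2,\dots,m$, let $P_i$ be the time-$t$ map of (6) with
$$a:=c\delta/m,\qquad t:=\log\frac{m\delta}{\theta r}\le p\log\Lambda.$$
Put $P:=P_m\circ\cdots\circ P_2$. Each flow moves points by at most $\delta/2$. Trajectories that start in $U_c$ therefore remain in $B^{(3)}$, where $\zeta=1$.

Let $z_i$ be the $i$th coordinate of the displacement of a point from the axis of its tube. Along the $i$th flow, $\tan(\pi z_i/\delta)$ is multiplied by $e^{-t}$. Its initial absolute value is at most $1/\theta$, so afterwards $|z_i|\le r/m$. Consequently $W=F$ on $P(U_c)$, and
$$\widehat W_c:=(P^F)^{-1}\circ W\circ P$$
agrees with $F$ on $U_c$. By Lemma 11, $\widehat W_c$ has cost $O(m^3)$. By (3),
$$\phi_c^F=\widehat W_c\circ\phi_c\circ\widehat W_c^{-1}. \tag{8}$$
Composing over the $m$ values of $c$ completes the proof. ■

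**Proposition 13** *On $\overline{B_1}$, the map $F$ agrees with a diffeomorphism of cost $O(m^5)$.*

**Proof** Put $A:=DF(0)$. For $0<\lambda\le1/2$, the normalized dilation
$$N(x):=A^{-1}\big(F(\lambda x)-F(0)\big)/\lambda$$
satisfies $N(0)=0$ and $\|DN-I\|\le\Lambda^p\lambda$ on $B_2$. For a small controlled radius $\lambda$, a cutoff shows that $N$ agrees on $\overline{B_1}$ with a controlled $\frac12$-layer. The linear map $\lambda A$ has cost $O(m)$ by Lemmas 7(a) and 2, and a translation has cost $m$. Thus $x\mapsto F(\lambda x)$ agrees on $\overline{B_1}$ with a map of cost $O(m)$.

Let $\zeta_0$ be a controlled nonincreasing function that equals $1$ on $[0,1]$ and $0$ on $[1+\rho,\infty)$. Define
$$\phi_i(x):=x-(1-\lambda)\,\zeta_0(|x|)\,x_ie_i.$$
Since $\zeta_0'\le0$, the slope of $\phi_i$ in $x_i$ is at least $\lambda$. Hence $\phi_i$ is a controlled primitive diffeomorphism supported in $B^{(2)}$. The composition $\phi:=\phi_m\circ\cdots\circ\phi_1$ equals $x\mapsto\lambda x$ on $\overline{B_1}$. Therefore
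$$F(x)=(\phi^F)^{-1}\big(F(\lambda x)\big)\qquad\text{for }x\in\overline{B_1}.$$
By Proposition 12, $\phi^F$ has cost $O(m^5)$. ■

## 5. The Depth of Smooth Invertible Maps

Subsection 5.1 derives the main theorems from Proposition 13. Subsection 5.2 gives the lower bounds.

### 5.1 Upper Bounds

**Theorem 14 (Bounded Autoregressive Depth)** *There is an absolute constant $C$ with the following property. Let $m\ge4$ and $1\le r\le\infty$. Let $T$ be a $C^r$ embedding of an open neighborhood of $\overline{B_R}\subset\mathbb R^m$ into $\mathbb R^m$, with $\det DT>0$. Then $T$ agrees on $\overline{B_R}$ with a composition of at most $Cm^5$ primitive $C^r$ diffeomorphisms of $\mathbb R^m$.*

**Proof** By scaling, assume that $R=1$. The map $T$ is bi-Lipschitz on a slightly larger closed ball $B'$. Let $F$ be a smooth map that is sufficiently close to $T$ in $C^1(B')$. Then $F$ is bi-Lipschitz on $B'$, and $\det DF>0$ there. So $F$ is admissible for a large $\Lambda$, with exponents that depend on $F$. These exponents do not affect the number of factors in Proposition 13.

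The function $(F-T)\circ T^{-1}$ is $C^r$ and is small in $C^1$ on $T(B')$. Multiply it by a fixed cutoff that equals $1$ on $T(\overline{B_1})$ and has compact support in the interior of $T(B')$. Adding the identity gives a $C^r$ $\frac12$-layer $N$ with $T=N^{-1}\circ F$ on $\overline{B_1}$. Apply Lemma 2 to $N$ and Proposition 13 to $F$. ■

**Theorem 15 (Logarithmic Residual Depth)** *There is a polynomial $p$ with the following property. Let $m\ge4$. Let $T:B_R\to\mathbb R^m$ be invertible and $M_2$-smooth, with $T(0)=0$ and an $M_1$-Lipschitz inverse. Put $\kappa:=M_1M_2R$. Then $T=T_{[0]}\circ S$ on $B_R$, where:*

*(a) $S$ is a composition of $O(m^5)$ primitive maps, each $(2+\kappa)^{p(m)}$-bi-Lipschitz;*

*(b) for every $0<\varepsilon\le1/2$, $S$ is a composition of at most $p(m)\varepsilon^{-1}\log(2+\kappa)$ $\varepsilon$-layers.*

**Proof** Conjugation by a scaling preserves $\kappa$ and both kinds of layers, so assume that $R=1$. Put $A:=T_{[0]}$ and $S:=A^{-1}\circ T$. Since $\|A^{-1}\|\le M_1$, the map $S$ is $\kappa$-smooth. Also $DS(0)=I$, so $S$ is $(1+\kappa)$-Lipschitz.

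We first bound the inverse of $S$. Let $x,x'\in B_1$, and put $w:=S(x)-S(x')$ and $\gamma:=1/(1+|w|)$. The dilation $T_{[\gamma]}$ is defined on $B_{1+|w|}$, which contains $x'+w$, and its inverse is $M_1$-Lipschitz. We have $\|DT_{[\gamma]}-DT\|\le M_2|w|$ on $B_1$, and $\|DT_{[\gamma]}-A\|\le M_2$ on $B_{1+|w|}$. Since $T(x)-T(x')=Aw$, it follows that
$$\big|T_{[\gamma]}(x)-T_{[\gamma]}(x')-Aw\big|\le2M_2|w|,\qquad\big|T_{[\gamma]}(x'+w)-T_{[\gamma]}(x')-Aw\big|\le M_2|w|.$$
Subtracting gives $|x-x'-w|\le3\kappa|w|$. Thus $S$ is $L$-bi-Lipschitz and $L$-smooth, where $L:=2+3\kappa$.

Put $\Lambda:=100L^2$ and $\rho:=1/\Lambda$. Let $S_1$ be the dilation of $S$ at scale $1/(1+10\rho)$. It is $L$-bi-Lipschitz and $L$-smooth on $B^{(10)}$. Let $F$ be the convolution of $S_1$ with a product of one-dimensional mollifiers of width $\rho/m$.

On $B^{(9)}$, the map $F$ is controlled, with absolute polynomials, and $\|DF-DS_1\|\le L\rho$. Hence $F$ is $2L$-bi-Lipschitz. Its Jacobian determinant is positive at the origin, and so everywhere. Thus $F$ is admissible.

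On $B_1$, we have $\|DS-DF\|\le11L\rho$. The function $\psi:=(S-F)\circ F^{-1}$ on $F(B_1)$ therefore has Lipschitz constant at most $22L^2\rho<1/2$. By the theorem of Kirszbraun (1934), it extends to $\mathbb R^m$ with the same Lipschitz constant. Now $S=(\mathrm{id}+\psi)\circ F$ on $B_1$.

Since $\log\Lambda=O(\log(2+\kappa))$, Lemma 2 and Proposition 13 give (a). Applying Lemma 3 to each factor gives (b), after enlarging $p$. ■

**Remark 16** Write $T_{[0]}=\alpha QH$, with $\alpha>0$, $Q$ orthogonal, and $H$ positive definite with eigenvalues in $[1,K]$. Conjugation by $\alpha Q$ preserves $\varepsilon$-layers, and $H^{\pm1}$ are compositions of $O(\varepsilon^{-1}\log2K)$ of them. So the linear factor can be placed first, as in (1), at the price of $O(\varepsilon^{-1}\log2K)$ further layers.

If $\det T_{[0]}>0$, and $T_{[0]}$ and its inverse have norm at most $K'$, then $T_{[0]}$ is itself a composition of $O(\varepsilon^{-1}\log2K')$ $\varepsilon$-layers. This follows by taking roots of $Q$ and of $\alpha H$; compare Hardt and Ma (2017).

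### 5.2 Lower Bounds

**Proposition 17**

*(a) For every $m\ge1$ and $\kappa>0$, there is a $\kappa$-smooth invertible map of $B_1$, with a $1$-Lipschitz inverse, $T(0)=0$ and $T_{[0]}=\mathrm{id}$, that needs at least $\varepsilon^{-1}\log(1+\kappa)$ $\varepsilon$-layers.*

*(b) The conclusions of Theorems 14 and 15 are false for $m=2$.*

**Proof** For (a), take $T(x):=x+\frac\kappa2\max\{x_1,0\}^2e_1$. Its Lipschitz constant is $1+\kappa$, while a composition of $d$ $\varepsilon$-layers is $e^{\varepsilon d}$-Lipschitz.

For (b), identify $\mathbb R^2$ with $\mathbb C$ and take $T(z):=ze^{in|z|^2}$. Then $T_{[0]}=\mathrm{id}$, and on $B_1$ the parameter $\kappa$ is polynomial in $n$. If $g$ is a primitive map or an $\varepsilon$-layer, the quotient $(g(z)-g(z'))/(z-z')$ is never a nonpositive real number. It therefore has a continuous argument in $(-\pi,\pi)$.

Suppose that $T$ is a composition of $d$ such maps. Then $(T(s)-T(0))/s=e^{ins^2}$ has, for $0<s<1$, a continuous argument of absolute value less than $\pi d$. This forces $d\ge n/(2\pi)$. ■

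## 6. Two Applications

The first application shortens a deep network with tied layers, unless its sensitivity to the input grows exponentially. It is related to the study of distorted elements of transformation groups (Calegari and Freedman, 2006), although here the set of generators is infinite.

**Corollary 18** *Let $m\ge4$, and let $f$ be an orientation-preserving $C^2$ diffeomorphism of $\overline{B_1}$. Let $L_n$ be the largest bi-Lipschitz constant among $f,f^2,\dots,f^n$. Let $d_n$ be the least number of $\frac12$-layers whose composition equals $f^n$ on $B_1$. Then*
$$d_n\le C_f\log(2nL_n),$$
*where $C_f$ does not depend on $n$. Moreover, $d_n=o(n)$ if and only if $\log L_n=o(n)$.*

**Proof** If $f$ is $M$-smooth, the chain rule shows that $f^n$ is $nML_n^3$-smooth. Apply Theorem 15 and Remark 16 to $f^n-f^n(0)$, and note that a translation is a single layer. This gives the bound and one implication. The other holds because $f^n$ is $2^{d_n}$-bi-Lipschitz. ■

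For the second application, let $\mathcal G_m$ be the group of smooth diffeomorphisms of $\mathbb R^m$ that are joined to the identity by a compactly supported isotopy. We use the theorem that every element of $\mathcal G_m$ is a product of two commutators of elements of $\mathcal G_m$ (Burago et al., 2008; Tsuboi, 2008).

**Corollary 19** *For $m\ge4$, every element of $\mathcal G_m$ is a composition of $O(m^4)$ compactly supported smooth primitive diffeomorphisms.*

**Proof** It suffices to treat a commutator $[a,b]=aba^{-1}b^{-1}$, where $a$ and $b$ are supported in a ball $U$. Choose a compactly supported smooth primitive diffeomorphism $\phi$ with $\phi(U)\cap U=\emptyset$. By scaling, assume that $\phi$ is supported in $B_1$. The map $[a,\phi]$ agrees with $a$ on $U$. Hence $[a,b]=[[a,\phi],b]$, which is a product of four conjugates of $\phi^{\pm1}$. Proposition 12 applies to each of them.

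It remains to make the factors in (8) compactly supported. By (3), only the values of $\widehat W_c$ on the compact set $U_c$ matter. A smooth primitive diffeomorphism $g$ agrees on any compact set with a compactly supported one. Indeed, the isotopy $(1-t)\,\mathrm{id}+tg$ is generated by a field parallel to one axis, and this field can be cut off outside the track of the set. Apply this to the factors of $\widehat W_c$ in succession. ■

## 7. Conclusions

In dimension at least four, the number of autoregressive layers needed for an orientation-preserving smooth embedding of a closed ball is bounded in terms of the dimension alone. The complexity of the map appears only in the distortion of the layers. For the class of maps covered by the ladder decomposition, this distortion is polynomial in $2+M_1M_2R$. The optimal residual depth, up to one linear layer and in fixed dimension, is therefore logarithmic in that quantity.

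The results have limitations. The layers vary on fine scales, and we give no bound on the width of networks that approximate them, nor a training procedure. The intermediate maps are not dilations of the target, so they lack the interpretation that the ladder gives to its levels. Also, (1) does not depend on the dimension and remains the better bound when $\kappa$ is small compared with a power of $m$. We do not know whether the factor $p(m)$ can be removed.

Finally, dimension three is not settled. There, generic planar projections of curves have crossings, so the proof of Lemma 9 fails. A line also has only two normal directions, so the proof of Lemma 7(b) fails. Whether knotting then forces unbounded depth is left open.
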